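\documentclass[11pt, a4paper]{article}
\usepackage[english]{babel}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\PE}{\mathcal{P}(E)}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{A phase transition in nonparametric estimation for discrete-time nonlinear Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study estimation of the Lipschitz transition kernel $\mu\mapsto P_\mu$ of a finite nonlinear Markov chain from $M$ independent trajectories of length $n$. Estimators are Lipschitz as well, and their error is measured along the flow of laws. Let $\alpha>0$ and $\lambda$ be the Markov--Dobrushin and Lipschitz constants of the $k$-step kernel, and let $n$ exceed a fixed power of $2M$. If $\lambda\le\alpha$, the minimax error has order $(Mn)^{-1/2}$. For every $\lambda>\alpha$ and at least ten states it has order $(M\log n)^{-1/2}+M^{-1}$, up to factors $\sqrt{\log\log n}$ and $\log 2M$ in the respective terms, and no finite number of infinite trajectories identifies every kernel. For an individual kernel, let $h$ be the topological entropy of $\mu\mapsto\mu P_\mu$. One trajectory can be forecast with vanishing average Kullback--Leibler error from every initial law if and only if $h=0$, and in this case it also gives a consistent estimate of the kernel. The optimal error in forecasting $M$ trajectories jointly tends to $h$ as $M\to\infty$.

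\noindent Keywords: 60J10; 62M05; nonlinear Markov chains; nonparametric estimation; minimax rate; topological entropy
\end{abstract}

\section{Introduction}
\label{S:1}

This article is about recovering the kernel of a nonlinear Markov chain from its trajectories. Such a chain on a finite set $E$ moves at time $t$ according to a stochastic matrix $P_{\mu_t}$ that depends on its own law $\mu_t$. Let $Q_\mu=P_{\mu_0}\cdots P_{\mu_{k-1}}$ be the $k$-step kernel for the initial law $\mu_0=\mu$. We work under the conditions
\begin{align}
\|Q_\mu(x,\cdot)-Q_\nu(y,\cdot)\|_{TV}&\le 2(1-\alpha),\label{MD}\\
\|Q_\mu(x,\cdot)-Q_\nu(x,\cdot)\|_{TV}&\le \lambda\|\mu-\nu\|_{TV},\label{Lipk}\\
\|P_\mu(x,\cdot)-P_\nu(x,\cdot)\|_{TV}&\le \Lambda\|\mu-\nu\|_{TV},\label{Lip1}
\end{align}
for all $x,y\in E$ and $\mu,\nu\in\PE$. For $k=1$, Butkovsky \cite{But} proved that the chain is uniformly ergodic when $\lambda\le\alpha$ and need not be when $\lambda>\alpha$. Shchegolev extended the ergodic theorem to two steps in \cite{Sh1} and to any $k$ in \cite{Sh2}; see \cite{SV,Hsu} for later developments. The paper \cite{Sh2} also gives a law of large numbers and proposes it as a starting point for nonparametric estimation.

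In the ergodic regime, however, the limiting frequencies of transitions involve only the matrix $P_\pi$ at the invariant measure. A long trajectory keeps probing the dependence on $\mu$ only if the flow $(\mu_t)$ keeps moving, which requires $\lambda>\alpha$. The argument $\mu_t$ of the unknown function is then both variable and unobserved.

We show that the ergodicity threshold $\lambda=\alpha$ is also the threshold of a statistical phase transition. Suppose that $M$ independent trajectories of length $n$ are observed, as when $M$ members of an infinite population are followed over time. Table \ref{tab} summarizes Theorem \ref{th1}. Above the threshold, longer observation helps only logarithmically, and the error stops decreasing at the level $M^{-1+o(1)}$. The lower bound comes from two different kernels for which $M$ infinite trajectories with a common random initial law have exactly the same distribution (Theorem \ref{th2}). We do not close the logarithmic gap between the two bounds.

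\begin{table}[!ht]
\centering
\caption{Minimax error of Lipschitz estimators, up to constants, for $N$ states and $n\ge(2M)^{4N^2}$.}
\label{tab}
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{|l|c|c|}
\hline
& lower bound & upper bound\\
\hline
$\lambda\le\alpha$ & $\dfrac1{\sqrt{Mn}}$ & $\dfrac1{\sqrt{Mn}}$\\
\hline
$\lambda>\alpha$, $N\ge10$ & $\dfrac1{\sqrt{M\log n\log\log n}}+\dfrac1{M\log 2M}$ & $\dfrac1{\sqrt{M\log n}}+\dfrac1M$\\
\hline
\end{tabular}
\end{table}

We then find out which kernels cause the difficulty. A single trajectory can be forecast with vanishing average error, from every initial law, exactly when the map $\mu\mapsto\mu P_\mu$ has zero topological entropy. One estimator of the kernel is consistent for all such chains, ergodic or not (Theorem \ref{th3}). The rate $(1-\alpha+\lambda)^{1/k}$ of \cite{Sh2} keeps a meaning when it exceeds one: its logarithm is the limiting minimax forecasting error per state (Theorem \ref{th4}).

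Nonparametric estimation for McKean--Vlasov diffusions has been studied as the number of observed particles grows; see, for example, \cite{DMH,YCY,BM}. Here $M$ may stay fixed, and the closest results come from two other areas. For mixtures of binomial laws, the rates $1/M$ and $1/\sqrt{M\log n}$ were found in \cite{TKV,VKVK}, and our upper bound adapts the argument of \cite{VKVK}. The lower bounds of those papers draw the hidden parameters independently. They do not apply here, because the hidden laws form an orbit of one map whose Lipschitz constant may be arbitrarily close to one. For deterministic systems observed with independent additive noise, limits to denoising are studied in \cite{LN}. McGoff and Nobel \cite[Corollary 4.10]{MN} proved consistency of least squares for ergodic observations and a compact family of maps that all have zero entropy. Theorem \ref{th3} needs zero entropy only for the true kernel, allows every initial law, and gives a converse for forecasting. We know of no earlier minimax results for the kernel of a nonlinear Markov chain.

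Section \ref{S:2} states the rates and proves the upper bounds. Section \ref{S:3} constructs the example behind the main lower bound. Section \ref{S:4} treats single trajectories and entropy.

\section{Rate of estimation under the $k$-step conditions}
\label{S:2}

Let $E=\{1,\dots,N\}$ with $N\ge2$. Measures are row vectors, and $\|z\|=\|z\|_{TV}=\sum_x|z(x)|$. For a matrix put $\|A\|=\max_x\|A(x,\cdot)\|$. Let $u$ be the uniform law, $U$ the matrix with all rows equal to $u$, and $\sigma=\delta_1-\delta_2$. Fix $k\ge1$, $0<\alpha<1$ and $0\le\lambda\le\Lambda<\infty$, and let $\cC$ be the class of kernels satisfying \eqref{MD}--\eqref{Lip1}. Positive constants $c,C$ depend only on $N,k,\alpha,\lambda,\Lambda$ and may change from line to line.

For a kernel $P$ and an initial law $\mu$, put $T\mu=\mu P_\mu$ and $\mu_t=T^t\mu$. We observe $Y_t=(X^1_t,\dots,X^M_t)$ for $0\le t\le n$. The $X^i$ are independent copies of the chain $X$ with initial law $\mu$ and transition matrices $P_{\mu_t}$. Both $P$ and $\mu$ are unknown.

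The kernel can be learned only where the flow goes. We therefore define the loss of a kernel $P'$ by
\[
\cL_n(P')=\frac1n\sum_{t<n}\sum_{x\in E}\mu_t(x)\,\|P'_{\mu_t}(x,\cdot)-P_{\mu_t}(x,\cdot)\|.
\]
An \emph{estimator} assigns to the data a kernel $\hat P$ satisfying \eqref{Lip1}. Some regularity is needed for an estimate to be usable, since the points $\mu_t$ are not known exactly. The minimax error is
\[
R(M,n)=\inf_{\hat P}\ \sup_{P\in\cC,\ \mu\in\PE}\bE\,\cL_n(\hat P).
\]

\begin{theorem}[Rate of estimation]\label{th1}
Let $M\ge1$.

(a) If $\lambda\le\alpha$ and $n\ge M^2$, then $c(Mn)^{-1/2}\le R(M,n)\le C(Mn)^{-1/2}$.

(b) For any $\lambda$ and $n\ge(2M)^{4N^2}$,
\[
R(M,n)\le \frac{C}{\sqrt{M\log n}}+\frac CM.
\]

(c) If $\lambda>\alpha$, $N\ge10$ and $n\ge3$, then
\[
R(M,n)\ge \frac{c}{\sqrt{M\log n\,\log\log n}}+\frac{c}{M\log 2M}.
\]
\end{theorem}

We use two known inequalities. The first is
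\begin{equation}\label{contr}
\|T^k\mu-T^k\nu\|\le\Big(1-\alpha+\lambda\big(1-\tfrac12\|\mu-\nu\|\big)\Big)\|\mu-\nu\|.
\end{equation}
It is derived in the proof of \cite[Theorem 2]{Sh2} without using $\lambda\le\alpha$; see also \cite[(28)]{Hsu}. The second is Dobrushin's bound. Any $k$ consecutive matrices along the flow multiply to some $Q_\nu$, so \eqref{MD} gives
\begin{equation}\label{mix}
\|\bP(X_t\in\cdot\mid X_0,\dots,X_s)-\mu_t\|\le2(1-\alpha)^{\lfloor(t-s)/k\rfloor},\qquad s\le t.
\end{equation}

We also use Jackson's theorem in several variables \cite{Tim}. It says that a $1$-Lipschitz function on $[0,1]^d$ is uniformly within $C_d/m$ of a polynomial of degree at most $m$ in each variable. The same holds on a torus with trigonometric polynomials.

Let $J_t(x,y)=\mu_t(x)P_{\mu_t}(x,y)$ be the law of $(X_t,X_{t+1})$. For $J\in\mathcal P(E\times E)$ with first marginal $\bar J$, put
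\[
F_{P'}(J)=\sum_{x,y}|J(x,y)-\bar J(x)P'_{\bar J}(x,y)|,\qquad\text{so that}\qquad \cL_n(P')=\frac1n\sum_{t<n}F_{P'}(J_t).
\]
If $P'$ satisfies \eqref{Lip1}, then $F_{P'}$ is $(2+\Lambda)$-Lipschitz. It vanishes at all the pair laws generated by $P'$ itself.

Part (b) needs a multivariate form of the coefficient bound in \cite[Proposition 4.2]{VKVK}. We give a short proof through the eigenvalues of the Bernstein--Durrmeyer operator, which were found in \cite{Der}. Write $|\cdot|_2$ for the Euclidean norm.

\begin{lemma}\label{lem1}
Let $1\le m\le B/2$ be integers with $B$ an integer, and let $f$ be a polynomial on $[0,1]^d$ of degree at most $m$ in each variable. There is a function $a$ on $\{0,\dots,B\}^d$ with
\[
|a|_2\le (B+1)^{d/2}e^{2dm^2/B}\sup|f|
\]
such that $\bE\,a(Z)=f(p)$ whenever the coordinates $Z_i$ are independent and binomial with parameters $B,p_i$.
\end{lemma}

\begin{proof}
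Let $Sa(p)=\bE\,a(Z)$, regarded as an operator between the $L^2$ spaces of the uniform probability measures. For $d=1$, the beta integral shows that $S^*$ maps $p^l$ to
\[
j\mapsto\frac{(j+1)\cdots(j+l)}{(B+2)\cdots(B+l+1)}.
\]
Hence $SS^*p^l$ is a polynomial of degree $l$ with leading coefficient $\tau_l=\prod_{i<l}\frac{B-i}{B+2+i}$. On polynomials of degree at most $m$, the self-adjoint operator $SS^*$ therefore has least eigenvalue $\tau_m$, and
\[
\tau_m^{-1}=\prod_{i<m}\Big(1+\frac{2i+2}{B-i}\Big)\le e^{4m^2/B}.
\]
For general $d$ the operator is a tensor power, with least eigenvalue $\tau_m^d$. Take $a=S^*(SS^*)^{-1}f$. Then $Sa=f$ and $(B+1)^{-d}|a|_2^2=\langle(SS^*)^{-1}f,f\rangle\le\tau_m^{-d}\sup|f|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}(a) and (b)]
(a) By \eqref{contr}, in $k$ steps the quantity $p=\|\mu-\nu\|/2$ falls to at most $p(1-\alpha p)$. So $1/p$ grows by at least $\alpha$. Comparing the flow with its time shifts gives $\|J_s-J_t\|\le C/(1+\min(s,t))$.

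Let $\hat J$ be the empirical law of the $Mn$ observed transitions. Independence of the copies and \eqref{mix} give $\bE\|\hat J-\bE\hat J\|\le C(Mn)^{-1/2}$. Let $\hat P$ be a constant kernel with $F_{\hat P}(\hat J)=0$, that is, the empirical transition matrix. For $n\ge M^2$,
\[
\bE\,\cL_n(\hat P)\le\frac Cn\sum_{t<n}\bE\|J_t-\hat J\|\le\frac C{\sqrt{Mn}}+\frac{C\log 2n}{n}\le\frac C{\sqrt{Mn}}.
\]

For the lower bound, take $\mu=u$ and the two constant kernels $U(x,y)\pm\eta\sigma(x)\sigma(y)$, where $\eta$ is a small multiple of $(Mn)^{-1/2}$. Both lie in $\cC$ and have $\mu_t\equiv u$. The two losses of any kernel add up to at least $8\eta/N$. The Kullback--Leibler divergence between the two laws of the data is at most $CMn\eta^2\le1/2$. By Pinsker's inequality these laws share mass at least $1/2$, so
\begin{equation}\label{param}
R(M,n)\ge c(Mn)^{-1/2}\qquad\text{for all }\lambda,M,n.
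\end{equation}

(b) Put $d=N^2$ and $B=\lfloor M/d\rfloor$. Since $R\le2$, we may assume $B\ge2$. Form $d$ disjoint groups of $B$ trajectories, indexed by $E\times E$. Let $Z_t(x,y)$ count the trajectories of group $(x,y)$ that move from $x$ to $y$ at time $t$. For fixed $t$ these counts are independent and binomial with parameters $B,J_t(x,y)$.

Let $\hat\nu$ be the empirical law of $Z_0,\dots,Z_{n-1}$, and let $\nu(P,\mu)=\bE\hat\nu$. Applying \eqref{mix} to each copy gives, for $s<t$,
\[
\sum_z\mathrm{Cov}\big(1_{\{Z_s=z\}},1_{\{Z_t=z\}}\big)\le M(1-\alpha)^{\lfloor(t-s-1)/k\rfloor}.
\]
Thus $\bE|\hat\nu-\nu(P,\mu)|_2^2\le CM/n$. Choose $(\hat P,\hat\mu)\in\cC\times\PE$ to minimize $|\nu(\hat P,\hat\mu)-\hat\nu|_2$ up to $1/n$. Then
\[
\bE|\nu(\hat P,\hat\mu)-\nu(P,\mu)|_2\le C\sqrt{M/n}.
\]

Extend $F_{\hat P}$ to $[0,1]^d$ with the same Lipschitz constant. Approximate it within $C/m$ by a polynomial $f$ of degree at most $m$ in each variable, and take $a$ from Lemma \ref{lem1}. The average of $f(J_t)$ over $t<n$ is the integral of $a$ against $\nu(P,\mu)$. The same identity holds for $(\hat P,\hat\mu)$, at whose pair laws $F_{\hat P}$ vanishes. Subtracting the two identities, we get
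\[
\bE\,\cL_n(\hat P)\le\frac Cm+CM^{(d+1)/2}e^{2dm^2/B}n^{-1/2}.
\]
Take $m=\big\lfloor\min\big(B/2,\sqrt{B\log n/(8d)}\big)\big\rfloor$, which is at least $1$. The exponential is at most $n^{1/4}$. Since $n\ge M^{4d}\ge M^{2d+6}$, the last term is at most $C/M$. This proves (b).
\end{proof}

Part (c) will follow from the example of the next section.

\section{An example of indistinguishable nonlinear Markov chains}
\label{S:3}

Write $\bT=\mathbb R/2\pi\mathbb Z$.

\begin{theorem}[Non-identifiability]\label{th2}
Let $\lambda>\alpha$, $N\ge10$ and $M\ge1$. There are kernels $P^+,P^-\in\cC$ with positive entries, and initial laws $\mu^\theta$, $\theta\in\bT$, with the following properties.

(a) The two kernels generate the same flow from each $\mu^\theta$.

(b) If $\theta$ is drawn uniformly and $M$ independent chains are started from $\mu^\theta$, then the infinite sequence $(Y_t)_{t\ge0}$ has the same law under $P^+$ and $P^-$.

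(c) For every sequence of estimators $\hat P^{(n)}$ there are a sign and a value of $\theta$ for which $\limsup_n\bE\,\cL_n(\hat P^{(n)})\ge c/(M\log2M)$.
\end{theorem}

The flow will carry a sequence of angles. Each angle is present for a limited time, so the likelihood is a trigonometric polynomial of limited degree in it. The two kernels will differ at a higher frequency. The difficulty is that $\lambda-\alpha$ may be tiny, so the angles must be replaced by a map close to the identity. We do this by replacing an angle only when its amplitude is very small and it can be recomputed from the other angles, in the manner of reversible computation \cite{Ben}.

First we need a way to produce members of $\cC$. Let $\cZ$ be the space of real row vectors with zero sum.

\begin{lemma}\label{lem2}
Let $0<\beta<1\le L$ satisfy $\beta^k<1-\alpha$ and $L^k-\beta^k<\lambda$. There are $\varepsilon>0$, independent of $N$, and $0<r<(1-\beta)/N$ with the following property. Let $A$ be a stochastic matrix, and let $\pi$ be the invariant law of $P^0=\beta A+(1-\beta)U$. Let $W_z$, $z\in\cZ$, be matrices with zero row sums such that
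\[
\|W_0\|\le r,\qquad \|W_z-W_{z'}\|\le(L-\beta+\varepsilon)\|z-z'\|.
\]
Then some $P\in\cC$ with positive entries satisfies $P_{\pi+z}=P^0+W_z$ for $\|z\|\le r$.
\end{lemma}

\begin{proof}
Choose $\varepsilon\in(0,1)$ so that $\ell=(1+\varepsilon)(L-\beta+\varepsilon)$ satisfies $(\beta+\ell)^k-\beta^k<\lambda$. Put $\chi(s)=\min(1,(r/s)^\varepsilon)$. Since $|\chi'(s)|\le\varepsilon/s$, the map $z\mapsto\chi(\|z\|)z$ is $(1+\varepsilon)$-Lipschitz. Its values have norm at most $2r^\varepsilon$ when $\|z\|\le2$. Define
\[
P_{\pi+z}=P^0+W_{\chi(\|z\|)z}.
\]
This kernel is $\ell$-Lipschitz, and $\|P_\mu-P^0\|\le\delta:=r+2\ell r^\varepsilon$. For small $r$ its matrices are stochastic with positive entries. They contract $\cZ$ by the factor $\beta'=\beta+\delta$, so $T$ is $(\beta'+\ell)$-Lipschitz. Replacing the factors of $Q_\mu$ by those of $Q_\nu$ one at a time gives
\[
\|Q_\mu-Q_\nu\|\le\sum_{j<k}\ell(\beta'+\ell)^j(\beta')^{k-1-j}\|\mu-\nu\|=\big((\beta'+\ell)^k-(\beta')^k\big)\|\mu-\nu\|.
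\]
For small $r$ this constant is below $\lambda$. It is at least $\ell$, because $\beta'+\ell\ge1$. So \eqref{Lipk} and \eqref{Lip1} hold. Finally, $\|Q_\mu-(P^0)^k\|\le k\delta$. The left side of \eqref{MD} is thus at most $2\beta^k+2k\delta$, which is below $2(1-\alpha)$ for small $r$.
\end{proof}

For the rest of this section let $\lambda>\alpha$ and $N\ge10$. Take $A=I$, $L=1$ and $\beta\in(0,1)$ with $1-\lambda<\beta^k<1-\alpha$. Then $\pi=u$. We shall fix a small $\gamma\in(0,1)$, then a small $b_0$, then a large $q_0$, all independent of $M$ and $n$. For an integer $q\ge q_0$ put
\[
m=4q+1,\qquad K=\lceil3\gamma^{-1}\log m\rceil,\qquad b=b_0\min\Big(1,\sqrt{\frac q{KM}}\Big).
\]

Define integers $\omega_0=1$, $\omega_1=m^2$, $\omega_{j+2}=m^2\omega_{j+1}+\omega_j$, and angles $\theta_j=\omega_j\theta$. Fix a smooth $3$-periodic function $\varphi$ with values in $[0,1]$, with $\varphi(0)=1$ and $\varphi=0$ on $[1/2,5/2]$. Put $a(s)=e^{-\gamma K\varphi(s)}$, so that $a(0)\le m^{-3}$.

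Call the times $jK\le t<(j+1)K$ the $j$th block. For $t$ in this block, define a point $w_t=(e^{2\pi\ii t/(3K)},w_t^0,w_t^1,w_t^2)\in\mathbb C^4$ and a number $\psi_t$ by
\begin{align*}
w_t^{\,i\bmod3}&=a(t/K-i-1)\,e^{\ii\theta_i},\qquad i=j,\,j+1,\,j+2,\\
\psi_t&=\frac\gamma m\,|\sin(\pi t/K)|\,\cos(m\theta_{j+1}).
\end{align*}
The first coordinate of $w_t$ is a clock. The angle $\theta_{j+1}$ has amplitude $1$ throughout the block, and $\theta_{j+2}$ has amplitude $1$ at its last step. Give $\mathbb C^4$ the maximum norm $|\cdot|$.

\begin{lemma}\label{lem3}
There is an absolute constant $C_0$ such that, for $q$ large in terms of $\gamma$,
\[
|(w_{t+1}-w_t)-(w'_{t'+1}-w'_{t'})|+|\psi_t-\psi'_{t'}|\le C_0\gamma\,|w_t-w'_{t'}|
\]
for all times $t,t'$ and all $\theta,\theta'$, where $w',\psi'$ are built from $\theta'$.
\end{lemma}

\begin{proof}
Put $\Delta=|w_t-w'_{t'}|$. The clock shows that $t/K$ and $t'/K$ differ by $O(\Delta)$ modulo $3$. Its increment is its value times $e^{2\pi\ii/(3K)}-1=O(\gamma)$, so it satisfies the bound. For $l=0,1,2$ write
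\[
w^l_{t+1}-w^l_t=g(t/K-l-1)\,w^l_t+\xi^l_t,\qquad g(s)=\frac{a(s+1/K)}{a(s)}-1.
\]
Since $\varphi$ is smooth, $g$ and $g'$ are $O(\gamma)$. So the first term satisfies the bound too.

The term $\xi_t^l$ vanishes unless $t=(j+1)K-1$ and $l\equiv j\pmod3$. In that case $v_1=e^{\ii\theta_{j+1}}$ and $v_2=e^{\ii\theta_{j+2}}$ are coordinates of $w_t$, and the recurrence gives
\[
\xi^l_t=a(0)\big(e^{\ii\theta_{j+3}}-e^{\ii\theta_j}\big)=a(0)\big(v_1v_2^{m^2}-v_2\bar v_1^{\,m^2}\big).
\]
If $t\equiv t'\pmod{3K}$, the two values of $\xi^l$ therefore differ by at most $2(m^2+1)m^{-3}\Delta$. Otherwise $\Delta\ge1/K$, and they differ by at most $4m^{-3}\le4Km^{-3}\Delta$. Both bounds are below $\gamma\Delta$ for large $q$.

Finally,
\[
\psi_t=\gamma\sum_{l=0}^2\kappa(t/K-l)\,\mathrm{Re}\,\frac{(w_t^l)^m}m,
\]
where $\kappa$ is $3$-periodic, equals $|\sin\pi s|$ on $[-1,0]$ and vanishes on $[0,2]$. The function $\kappa$ is Lipschitz, and $w^m/m$ is $1$-Lipschitz on the unit disc. This gives the bound for $\psi$.
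\end{proof}

We can now define the kernels. The space $\{z\in\cZ:z(1)=z(2)\}$ has dimension $N-2\ge8$. Fix a real-linear injection $\iota$ of $\mathbb C^4$ into it with $\|\iota w\|\le|w|$, and put $z_t=b\,\iota w_t$. By Lemma \ref{lem3}, the formulas
\[
V(z_t)=z_{t+1}-z_t,\qquad\Psi(z_t)=b\psi_t
\]
define $C\gamma$-Lipschitz functions on the set of all points $z_t$, as $t$ and $\theta$ vary. Extend them coordinatewise to $V:\cZ\to\cZ$ and $\Psi:\cZ\to\mathbb R$, with Lipschitz constants still at most $C\gamma$. Here $C$ depends only on $N$. Put
\[
W^\pm_z(x,\cdot)=(1-\beta)z+V(z)\pm\Psi(z)\sigma(x)\sigma.
\]
Fix $\gamma$ so small that $W^\pm$ is $(1-\beta+\varepsilon)$-Lipschitz. We have $\|z_t\|\le b$ and $\|W_0^\pm\|\le Cb$, and we take $b_0$ so small that both are at most $r$. Lemma \ref{lem2} gives kernels $P^\pm\in\cC$ with
\begin{equation}\label{along}
P^\pm_{u+z_t}=P^0+G_t^\pm,\qquad G^\pm_t(x,\cdot)=z_{t+1}-\beta z_t\pm b\psi_t\sigma(x)\sigma.
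\end{equation}
The law $u+z_t$ gives equal mass to the states $1$ and $2$, so the last term does not affect its image. Thus both kernels map $u+z_t$ to $u+z_{t+1}$. From $\mu^\theta=u+z_0$ they generate the same flow $\mu_t=u+z_t$.

Let $\bar\bP_n^\pm$ be the law of $(Y_0,\dots,Y_n)$ under $P^\pm$, averaged over uniform $\theta$. To compare these laws we use a fact familiar from Riesz products. If each of a sequence of positive integers is at least $p$ times the previous one, then no nontrivial integer combination of them with coefficients of modulus at most $p-1$ vanishes. Indeed, the last nonzero term outweighs all the others together.

\begin{lemma}\label{lem4}
If $q\ge KM$, then $\bar\bP_n^+=\bar\bP_n^-$ for all $n$. If $b_0$ is small enough, $n\ge4$ and $q\ge4\log n$, then $\|\bar\bP_n^+-\bar\bP_n^-\|\le1$.
\end{lemma}

\begin{proof}
For given $\theta$, the likelihood of the paths $(x^i_t)$ is $\prod_{j\ge-1}\Phi^\pm_j(1)$, where
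\[
\Phi^\pm_{-1}(\zeta)=\prod_{i=1}^M(u+\zeta z_0)(x_0^i),\qquad
\Phi^\pm_j(\zeta)=\prod_{\substack{t\text{ in block }j\\ t<n}}\ \prod_{i=1}^M(P^0+\zeta G^\pm_t)(x^i_t,x^i_{t+1}).
\]
There are at most $n+1$ nontrivial factors. Each is a polynomial in $\zeta$ of degree at most $KM$. Let $\tilde\Phi_j^\pm$ be the sum of its coefficients of orders $0,\dots,q$.

Regard the angles $\theta_i$ and $\vartheta_i=m\theta_i$ for a moment as independent variables. By \eqref{along}, $\tilde\Phi^\pm_j$ is a trigonometric polynomial of degree at most $q$ in each of them. It involves only $\theta_j,\dots,\theta_{j+3}$ and $\vartheta_{j+1}$. Each variable thus occurs in at most four factors, and $\prod_j\tilde\Phi^\pm_j$ has degree at most $4q=m-1$ in it.

The frequencies $\omega_0,m\omega_0,\omega_1,m\omega_1,\dots$ grow by factors of at least $m$. So the average of $\prod_j\tilde\Phi_j^\pm$ over $\theta$ equals its constant term in the independent variables. Changing the sign amounts to replacing every $\vartheta_i$ by $\vartheta_i+\pi$, which preserves the constant term. Hence the truncated likelihoods have equal averages. If $q\ge KM$, nothing has been truncated, and the first claim follows.

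To bound the truncation error, define the norm of a factor as the sum of its moduli over the new states, maximized over the configuration at the start of the block. This norm is submultiplicative, and $\Phi_j^\pm(1)$ has norm $1$. Let $p$ be a probability vector with entries at least $(1-\beta)/N$, and let $v\in\cZ$ with $\|v\|\le4b$. For complex $\zeta$, the Cauchy--Schwarz inequality gives
\[
\sum_y|p(y)+\zeta v(y)|\le\Big(1+|\zeta|^2\sum_y\frac{v(y)^2}{p(y)}\Big)^{1/2}\le e^{C|\zeta|^2b^2}.
\]
On the circle $|\zeta|=e$, the norm of $\Phi_j^\pm(\zeta)$ is therefore at most $e^{CKMb^2}\le e^{q/2}$ for small $b_0$. By Cauchy's estimate, the coefficient of order $l$ has norm at most $e^{q/2-l}$. So $\Phi^\pm_j(1)-\tilde\Phi^\pm_j$ has norm at most $e^{-q/2}\le n^{-2}$, and
\[
\|\bar\bP^+_n-\bar\bP^-_n\|\le2\big((1+n^{-2})^{n+1}-1\big)\le1.\qedhere
\]
\end{proof}

The loss depends on $\theta$, which is correlated with the data. The next lemma shows that this dependence is negligible. Let $\cL^\pm_n(P',\theta)$ be the loss under $(P^\pm,\mu^\theta)$, and let $\bar\cL_n^\pm(P')$ be its average over $\theta$.

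\begin{lemma}\label{lem5}
Let $n\ge3Km^{10}$. With $P'$ ranging over the kernels that satisfy \eqref{Lip1},
\[
\inf_{P'}\big(\bar\cL_n^+(P')+\bar\cL^-_n(P')\big)\ge\frac{cb}m,\qquad
\bE_\theta\sup_{P'}\big|\cL_n^\pm(P',\theta)-\bar\cL^\pm_n(P')\big|\le\frac{Cb}{m^2}.
\]
\end{lemma}

\begin{proof}
We have $\mu_t(1)+\mu_t(2)\ge1/N$. By \eqref{along} and the triangle inequality, the two losses add up to at least $\frac{4b}{Nn}\sum_{t<n}|\psi_t|$. Averaging over $\theta$ gives the first bound.

For the second, fix a residue class of $t$ modulo $3K$. It contains at least $m^{10}$ times $t<n$, lying in distinct blocks $j$. On this class the summand of the loss has the form $f(\theta_j,\theta_{j+1},\theta_{j+2})$, where $f$ is a $Cb$-Lipschitz function on $\bT^3$ that depends on $P'$. By Jackson's theorem, $f-\int f$ is within $Cb/m^2$ of a trigonometric polynomial of mean zero, of degree below $m^2/2$ in each variable, and of $L^2$ norm at most $Cb$.

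For each of the at most $m^6$ nonzero frequencies $l=(l_0,l_1,l_2)$ in this range, let $S_l$ be the average over the class of
\[
\exp\big(\ii(l_0\theta_j+l_1\theta_{j+1}+l_2\theta_{j+2})\big).
\]
Since $\omega_{j+1}\ge m^2\omega_j$, these functions of $\theta$ are orthogonal for distinct $j$. So $\bE_\theta|S_l|^2\le m^{-10}$. By Cauchy--Schwarz, the average of $f$ over the class differs from $\int f$ by at most
\[
Cb\Big(m^{-2}+\big(\textstyle\sum_l|S_l|^2\big)^{1/2}\Big).
\]
This bound does not depend on $P'$ and has mean at most $Cb/m^2$. As $\int f$ does not depend on $\theta$, averaging over the residue classes proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2} and Theorem \ref{th1}(c)]
Suppose that $n\ge3Km^{10}$, and that $q\ge KM$ or $q\ge4\log n$. By Lemma \ref{lem4}, the laws $\bar\bP_n^\pm$ share mass at least $1/2$. For any estimator, Lemma \ref{lem5} gives
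\begin{equation}\label{bayes}
\sum_\pm\bE_\theta\,\bE_{P^\pm,\mu^\theta}\,\cL_n^\pm(\hat P,\theta)\ge\sum_\pm\int\bar\cL^\pm_n(\hat P)\,d\bar\bP^\pm_n-\frac{Cb}{m^2}\ge\frac{cb}m,
\end{equation}
provided that $q_0$ is large.

Put $q_M=\lceil C_1M\log2M\rceil$. Since $K$ has order $\log q$, we can fix $C_1$ so large that $q=q_M$ satisfies $q\ge q_0$ and $q\ge KM$ for every $M$. With this choice, Theorem \ref{th2}(a) follows from the construction and (b) from Lemma \ref{lem4}. Here $b=b_0$, so (c) follows from \eqref{bayes} and the reverse Fatou lemma.

For Theorem \ref{th1}(c), take $q=\min(q_M,\lceil4\log n\rceil)$. There is an $n_0$, independent of $M$, such that $q\ge q_0$ and $n\ge3Km^{10}$ for $n\ge n_0$. Also, $q\le q_M$ implies $q\le CM\log q$. Therefore \eqref{bayes} gives
\[
R(M,n)\ge c\min\Big(\frac1q,\frac1{\sqrt{MqK}}\Big)\ge\frac c{\sqrt{Mq\log q}}.
\]
The bounds $q\le\lceil4\log n\rceil$ and $q\le q_M$ now give the two terms of the claim. For $3\le n<n_0$ the claim follows from \eqref{param}.
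\end{proof}

\section{One trajectory and topological entropy}
\label{S:4}

We turn from the worst case to individual kernels. For a continuous kernel $P$, let $h(P)$ be the topological entropy of $T$ on $\PE$. By the variational principle \cite[Theorem 8.6]{Wal}, it is the supremum of the Kolmogorov--Sinai entropies $h_\rho(T)$ over the $T$-invariant probability measures $\rho$ on $\PE$.

A \emph{forecaster} gives a law for $Y_t$ as a function of $Y_0,\dots,Y_{t-1}$, for every $t$. Equivalently, it is a probability measure $\bF$ on sequences in $E^M$. Let $\bP_\mu$ be the true law of $(Y_t)$, and let a superscript $n$ denote restriction to $Y_0,\dots,Y_n$. Put
\[
D_M(\bF,P)=\sup_{\mu}\limsup_{n\to\infty}\frac1n\KL(\bP^n_\mu\,\|\,\bF^n),\qquad D_M(P)=\inf_{\bF}D_M(\bF,P).
\]
By the chain rule, $D_M(\bF,P)$ is the long-run average Kullback--Leibler error of the forecasts for the worst initial law. The infimum allows forecasters that know $P$.

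\begin{theorem}[Entropy criterion]\label{th3}
(a) There is a forecaster $\bF^*$, depending only on $N$ and $M$, with $D_M(\bF^*,P)=D_M(P)$ for every continuous kernel $P$.

(b) For every continuous kernel, $D_M(P)\le h(P)$, and $D_M(P)\to h(P)$ as $M\to\infty$.

(c) If $P$ is continuous and satisfies \eqref{MD}, then for each $M\ge1$ we have $D_M(P)=0$ if and only if $h(P)=0$.

(d) For $M=1$ there are estimators $\hat P^{(n)}$, depending only on the class $\cC$, such that $\bE\,\cL_n(\hat P^{(n)})\to0$ for every $P\in\cC$ with $h(P)=0$ and every initial law.
\end{theorem}

The forecaster is a mixture of the kind introduced by Ryabko \cite{Rya}, and the lower bound by mutual information is classical in universal coding \cite{Dav}. The choice of the lag in (d) follows the idea of Lepski \cite{Lep}.

\begin{proof}
(a) Write $H$ for Shannon entropy, and put $\mathcal H(\nu)=M\sum_x\nu(x)H(P_\nu(x,\cdot))$. Then $H(\bP_\mu^n)=\sum_{t<n}\mathcal H(\mu_t)+O(1)$. The time shift takes $\bP_\mu$ to $\bP_{T\mu}$. So for invariant $\rho$ the law $\bP_\rho=\int\bP_\mu\,\rho(d\mu)$ is stationary; let $\bar H(\bP_\rho)$ be its entropy rate. When $\mu_0$ has law $\rho$, the mutual information satisfies
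\[
\frac1nI(\mu_0;Y_0,\dots,Y_n)=\frac1n\int\KL(\bP^n_\mu\,\|\,\bP^n_\rho)\,\rho(d\mu)\ \longrightarrow\ I_M(\rho):=\bar H(\bP_\rho)-\int\mathcal H\,d\rho.
\]

Replacing $\bP^n_\rho$ by any other law can only increase the integral of the divergence. Given $\bF$, average it with the uniform product measure. This increases each divergence by at most $\log2$ and makes it $O(n)$ uniformly in $\mu$. The reverse Fatou lemma then gives $D_M(\bF,P)\ge I_M(\rho)$.

Let $\bF_1,\bF_2,\dots$ list all Markov measures of finite order on $E^M$ that have positive rational transition probabilities and a uniform initial block. Put $\bF^*=\sum_j2^{-j}\bF_j$. If $\bF_j$ has order $l$, then
\[
\KL(\bP^n_\mu\,\|\,\bF^{*n})\le\sum_{t<n}\phi_j(\mu_t)+O_j(1),\qquad \phi_j(\nu)=-\bE_\nu\log\bF_j(Y_l\mid Y_0,\dots,Y_{l-1})-\mathcal H(\nu).
\]
The functions $\phi_j$ are continuous. Take a subsequence of $n$ that realizes the upper limit and along which $\frac1n\sum_{t<n}\delta_{\mu_t}$ converges. Its limit $\rho$ is invariant, and the upper limit is at most $\inf_j\int\phi_j\,d\rho=I_M(\rho)$. We conclude that
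\begin{equation}\label{cap}
D_M(\bF^*,P)=D_M(P)=\sup_\rho I_M(\rho).
\end{equation}

(b) Given $\varepsilon\in(0,1)$, choose $\delta$ such that $\|\mu-\nu\|\le\delta$ implies $\|P_\mu-P_\nu\|\le\varepsilon/N$. For such $\mu,\nu$ we have $(1-\varepsilon)P_\mu\le(1-\varepsilon)P_\nu+\varepsilon U$ entrywise. Let $\mathcal S_n$ be a smallest set of orbits that follow every orbit within $\delta$ at the times $t<n$. To each $(\nu_t)\in\mathcal S_n$ attach the law of $M$ independent chains with uniform start and matrices $(1-\varepsilon)P_{\nu_t}+\varepsilon U$. The divergence of any $\bP^n_\mu$ from the uniform mixture of these laws is at most
\[
\log|\mathcal S_n|+M\log N-nM\log(1-\varepsilon).
\]
Letting $n\to\infty$ and then $\varepsilon\to0$ gives $I_M(\rho)\le h(P)$.

For the converse we prove the following claim. \emph{If $h_\rho(T)>h'$, there is $\delta>0$, independent of $M$, such that $I_M(\rho)\ge h'$ whenever there are $\PE$-valued functions $\hat\mu_t$ of $Y_0,\dots,Y_n$ with $\limsup_n\frac1n\sum_{t<n}\bE\|\hat\mu_t-\mu_t\|\le\delta$.} Here $\mu_0$ has law $\rho$.

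Choose a finite partition $\Pi$ with $\rho$-null boundaries and $h_\rho(T,\Pi)>h'$. This is possible because $h_\rho(T,\Pi)\to h_\rho(T)$ as the diameter of $\Pi$ tends to zero \cite[Theorem 8.3]{Wal}. The cells $\Pi(\hat\mu_t)$ and $\Pi(\mu_t)$ can differ only if $\|\hat\mu_t-\mu_t\|\ge\sqrt\delta$ or $\mu_t$ is within $\sqrt\delta$ of a boundary. So the upper limit of the average probability that they differ tends to zero with $\delta$. Moreover,
\[
I(\mu_0;Y_0,\dots,Y_n)\ge n\,h_\rho(T,\Pi)-\sum_{t<n}H\big(\Pi(\mu_t)\mid\Pi(\hat\mu_t)\big).
\]
Fano's inequality and concavity now prove the claim.

The empirical law $\hat\mu_t$ of $X_t^1,\dots,X_t^M$ satisfies $\bE\|\hat\mu_t-\mu_t\|\le\sqrt{N/M}$. Hence $\liminf_MI_M(\rho)\ge h_\rho(T)$. Together with \eqref{cap} and the variational principle, this proves (b).

(c) Fix a forecaster $\bF$ and $s\ge1$, and put $\varepsilon_s=2(1-\alpha)^s$. Let $\hat J^{s}_t$ be the conditional law under $\bF$ of $(X^1_t,X^1_{t+1})$ given $Y_0,\dots,Y_{t-sk}$, with no conditioning if $t<sk$. By \eqref{mix}, the same conditional law under $\bP_\mu$ is within $\varepsilon_s$ of $J_t$. By data processing, its expected divergence from $\hat J^s_t$ is at most the sum of the one-step errors at the times $t-sk+1,\dots,t+1$. Each one-step error occurs for at most $sk+1$ values of $t$. The inequalities of Pinsker and Jensen give
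\begin{equation}\label{lag}
\frac1n\sum_{t<n}\bE_\mu\big(\|\hat J^s_t-J_t\|-\varepsilon_s\big)_+\le\Big(\frac{2(sk+1)}n\,\KL(\bP^n_\mu\,\|\,\bF^n)\Big)^{1/2}.
\end{equation}

Suppose that $D_M(P)=0$, so that $I_M(\rho)=0$ for every invariant $\rho$. Take $\bF=\bP_\rho$ and integrate \eqref{lag} against $\rho$. The right side tends to zero. Thus the first marginals of $\hat J_t^s$ satisfy the hypothesis of the claim with $\delta=\varepsilon_s$, which is arbitrarily small. It follows that $h_\rho(T)=0$ for all $\rho$, and so $h(P)=0$. The other implication is contained in (b).

(d) Build the sequences $\hat J^s$ from $\bF^*$, and write $d_n(J,J')=\frac1n\sum_{t<n}\|J_t-J'_t\|$. Let $\hat s$ be the largest integer in $[0,n]$ for which some $(P',\mu')\in\cC\times\PE$ has pair laws $J'$ satisfying
\[
d_n(J',\hat J^s)\le2\varepsilon_s\qquad\text{for all }1\le s\le\hat s.
\]
Let $\hat P^{(n)}$ be the kernel of such a pair.

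Suppose that $h(P)=0$, and fix $s_0$. By (a), (b) and \eqref{lag}, with probability tending to one the true pair satisfies these constraints for all $s\le s_0$. On that event $\hat s\ge s_0$ and $d_n(J',J)\le4\varepsilon_{s_0}$. Since $F_{P'}(J'_t)=0$, we get $\cL_n(\hat P^{(n)})\le4(2+\Lambda)\varepsilon_{s_0}$. The loss is bounded and $s_0$ is arbitrary, so (d) follows.
\end{proof}

Part (d) shows that Theorem \ref{th2} needs some restriction on the number of states. Let $N=2$, $k=1$ and $\lambda\le1/4$, and view $T$ as a map of $[0,1]$. Its difference quotients lie within $\lambda$ of values of the $2\lambda$-Lipschitz function $g(\mu)=P_\mu(1,1)-P_\mu(2,1)$. If $|g|\le1-\lambda$ everywhere, then $T$ is nonexpansive. Otherwise $|g|>1-3\lambda\ge\lambda$ everywhere, and $T$ is monotone. In both cases $h(P)=0$, even if $\lambda>\alpha$. We do not know the least number that can replace ten.

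Finally, we compute how large the entropy can be in $\cC$.

\begin{theorem}\label{th4}
Put $h_*=k^{-1}\log\max(1,1-\alpha+\lambda)$. Every $P\in\cC$ satisfies $h(P)\le(N-1)h_*$. For fixed $k,\alpha,\lambda,\Lambda$,
\[
\lim_{M\to\infty}\ \inf_{\bF}\ \sup_{P\in\cC}D_M(\bF,P)=\sup_{P\in\cC}h(P)=Nh_*+o(N),\qquad N\to\infty.
\]
\end{theorem}

\begin{proof}
The first equality follows from Theorem \ref{th3}(a) and (b). An $\ell$-Lipschitz map of a compact metric space of box dimension $d$ has entropy at most $d\log\max(1,\ell)$ \cite[Theorem 3.2.9]{KH}. Applying this to $T^k$ and using \eqref{contr} gives $h(P)\le(N-1)h_*$.

For the lower bound we may assume $\lambda>\alpha$. Fix $\beta$ and $L>1$ as in Lemma \ref{lem2}. Put $d=N-1$ and $s=\lfloor\varepsilon L^{d-1}\rfloor$, which is at least $2$ for large $N$. Let $f$ be the continuous zigzag map of $[0,r/(2N)]$ with $f(0)=0$ and $s$ full branches of slopes $\pm s$, extended to $\mathbb R$ by constants. Let $A$ be the deterministic transition matrix that sends $x$ to $x-1$ for $2\le x\le d$, and sends $1$ and $N$ to $N$. Put
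\[
W_z(x,\cdot)=(L-\beta)zA+L^{1-d}f(z(1))(\delta_d-\delta_N).
\]
Since $2|z(1)|\le\|z\|$ on $\cZ$, this map is $(L-\beta+\varepsilon)$-Lipschitz. Lemma \ref{lem2} gives a kernel $P\in\cC$.

Use the coordinates $v_x=L^{x-1}z(x)$, $x\le d$, for the point $\pi+z$. The cube $[0,r/(2N)]^d$ lies in $\{\|z\|\le r\}$, and on it
\[
T(v_1,\dots,v_d)=(v_2,\dots,v_d,f(v_1)).
\]
So $T^d$ is the product of $d$ copies of $f$ on this cube, and $h(P)\ge\log s$. As $\varepsilon$ does not depend on $N$, we obtain $\liminf_NN^{-1}\sup_{\cC}h\ge\log L$. It remains to let $\beta^k$ tend to $1-\alpha$ and $L^k$ tend to $1-\alpha+\lambda$.
\end{proof}

\end{document}
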